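# Finite Escape Time in Robust Feedback Linearization of Robotic Manipulators with Inexact Lagrangian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust feedback linearization is often analyzed under a bounded model mismatch. A Lagrangian model violates this bound unless its inertia error is constant, and we ask whether the robot can then outrun its controller. We consider revolute arms with at least two joints, in continuous time and without torque limits. The robust term grows less than quadratically in the tracking error, and its gain adapts at a bounded rate. For every such arm, a $C^1$-open and dense set of Lagrangian models produces infinite speed in finite time from some high-speed initial condition, for all gains and references. For almost every planar arm, so does every sufficiently small inertial parameter error in almost every direction. For the planar RR arm, errors of any size in masses, lengths and inertias never cause escape under the standard schemes, while a small error causes it exactly when the second center of mass is placed off its true axis. This immunity fails for almost every three-link arm with on-axis centers of mass. Finally, a reweighted adaptive law gives global practical tracking when the relative inertia error is below one.

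## I. Introduction

Accurate trajectory tracking is a basic requirement for robotic manipulators, and feedback linearization (FBL) is a standard way to obtain it. Because the model is never exact, a robust term is usually added. In robust feedback linearization (RFBL), its size is computed from known uncertainty bounds [1, Section 8.5.3]. In the adaptive scheme (ARFBL) of Abdelwahab, Giacomuzzo, Dalla Libera and Carli [2], it rises at a fixed rate while a Lyapunov function fails to decrease. That scheme is motivated by learned models, including models with Lagrangian structure [3], [4].

The analysis in [2] assumes that the error in the Coriolis and gravity torques is bounded. Other learning-based results assume an error affine in the speed [5] or a bounded trajectory [6], and [6] leaves the exclusion of blow-up to future work. It is well known that Coriolis errors are quadratic in the velocity. They have been handled by sufficient conditions on the gains [7] and by adaptive terms with quadratic growth [8], [9]. Known negative results include chaotic tracking [10] and a specially constructed manipulator that defeats PID control with scalar gains [11]. We know of no result determining whether small, physically consistent model errors actually make feedback linearization blow up.

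Our main contribution is to show that they typically do, for every robust term in a class containing FBL, RFBL and ARFBL (Assumption 1). At high speed the closed loop follows the geodesics of an affine connection. The velocity along a closed geodesic can return multiplied by a factor greater than one, and then infinitely many turns take finite time. This mechanism is classical in geometry; see [12] for an example on the torus. We prove that it is generic among Lagrangian models and that these controllers cannot remove it. We also find an exceptional family, which contains the perturbed RR models of the first experiment in [2]. There the mismatch is unbounded in general, but a hidden first integral prevents escape.

Section II states the problem. Section III gives an escape criterion and a modified adaptive law. Section IV treats arbitrary Lagrangian models, Section V treats parameter errors of planar arms, and Section VI concludes.

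## II. Problem Formulation

Consider an arm with $N\ge2$ revolute joints and no joint, speed or torque limits,

$$M(q)\ddot q+c_M(q,\dot q)+g(q)=\tau,\qquad q\in\mathbb R^N, \tag{1}$$

where

- $M$ is symmetric and positive definite;
- $M$ and $g$ are smooth and $2\pi$-periodic in each $q_i$;
- for a symmetric matrix function $A$, we set $c_A(q,v)=(\partial_vA)v-\frac12\nabla_q(v^TAv)$, with $\partial_v$ the derivative in $q$ along $v$.

A *Lagrangian model* is a pair $(\hat M,\hat g)$ with the same properties. Let $q_d$ be the reference, $e=q_d-q$ and $\xi=(e,\dot e)$. The control law is

$$\tau=\hat M(q)(\ddot q_d+K_Pe+K_D\dot e+w)+c_{\hat M}(q,\dot q)+\hat g(q). \tag{2}$$

Let $V=\xi^TQ\xi$, with $Q>0$, satisfy $\dot V=-\xi^TP\xi$, with $P>0$, along $\ddot e+K_D\dot e+K_Pe=0$. Put $z=[0\ \ I]Q\xi$. ARFBL uses

$$w=\frac{\rho z}{\max(\|z\|,\epsilon)},\qquad \dot\rho=\begin{cases}k_\rho&\text{if }\dot V\ge0\text{ and }\|z\|\ge\epsilon,\\0&\text{otherwise.}\end{cases} \tag{3}$$

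RFBL uses the same $w$ with $\rho$ affine in $\|\xi\|$, and FBL uses $w=0$. Solutions are understood in the sense of Filippov.

With $E=\hat M-M$, the closed loop is

$$\ddot q=F(q,\dot q)+r,\qquad F=M^{-1}c_E, \tag{4}$$

where $r=M^{-1}[\hat M(\ddot q_d+K_Pe+K_D\dot e+w)+\hat g-g]$.

The coefficients of $c_E$ are Christoffel symbols, which determine the first derivatives of $E$. Hence the mismatch $c_E+\hat g-g$ is bounded only if $E$ is constant. For the same reason, the $C^1$ norm of $E$ measures the error in the predicted inertial and Coriolis torques at bounded velocities and accelerations.

A solution *escapes* if $\|\dot q\|\to\infty$ in finite time. Our aim is to determine which models give rise to escaping solutions.

## III. Finite Escape under Robust Feedback Linearization

We work with the following class of controllers.

**Assumption 1.** The reference is $C^2$, and

$$w=W(t,\xi,\rho),\qquad \dot\rho=R(t,\xi,\rho),\qquad \rho(0)=\rho_0.$$

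The map $W$ is continuous and locally Lipschitz in $(\xi,\rho)$. The map $R$ is Borel, with $|R|\le k_\rho$. For every $\kappa>0$ there are $T,L>0$ such that $\|W\|\le\kappa\|\xi\|^2+L$ whenever $t\le T$ and $|\rho-\rho_0|\le k_\rho T$.

FBL, RFBL and both update laws of [2] satisfy this assumption. It implies that for every $\kappa>0$ there are $T,L>0$ with

$$\|r\|\le\kappa(\|q\|^2+\|\dot q\|^2)+L\qquad\text{for }t\le T. \tag{5}$$

We call $\hat M$ *explosive* if some solution escapes for every choice of $\hat g$, of $K_P,K_D$, and of a reference and robust term satisfying Assumption 1. It is *robustly explosive* if all models in a $C^1$ neighborhood of it are explosive.

Our tool is a *channel* for $F$. This is a smooth local diffeomorphism

$$q=\Psi_0(\vartheta,X),\qquad \dot q=u\Psi_1(\vartheta,X),$$

defined for $\vartheta\in\mathbb R^k$, $u>0$ and $X=(X_-,X_+)$ near the box $\mathcal B=\{\|X_\pm\|\le d\}$. We require constants $\nu,\kappa_0,C>0$ such that $1/C\le\|\Psi_1\|\le C$ and, whenever $X\in\mathcal B$ and $\|r\|\le\kappa_0u^2$, equation (4) gives

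- (a) $\nu u^2\le\dot u\le Cu^2$ and $\|\dot\vartheta\|+\|\dot X\|\le Cu$;
- (b) $\pm\frac{d}{dt}\|X_\pm\|>0$ if $\|X_\pm\|\ge d/2$.

Either block of $X$ may be absent. The channel is *attracting* if $X_+$ is absent.

**Lemma 2.** *If $F$ has a channel, then $\hat M$ is robustly explosive. If the channel is attracting, every solution that lies in it at a sufficiently small time $t_0$, with $u$ large enough in terms of $\|q(t_0)\|$, escapes. The latter statement holds for any measurable $r$ satisfying (5).*

*Proof.* Take $\kappa=\kappa_0/(4+4C^2)$. Passing to a $C^1$-close model changes $F$ by at most $\kappa\|\dot q\|^2$. We include this change in $r$, so that (5) holds with $2\kappa$.

Suppose that $X\in\mathcal B$ and $u=u_0$ at a time $t_0\le T/2$. For large $u_0$, the three conditions $t\le T$, $\|q\|\le u$ and $u\ge u_0/2$ imply $\|r\|\le\kappa_0u^2$. While they hold and $X\in\mathcal B$, (a) gives

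$$u\ge u_0,\qquad t-t_0<\frac1{\nu u_0},\qquad \|q\|\le\|q(t_0)\|+\frac C\nu\log\frac u{u_0}.$$

So for large $u_0$ none of the three conditions can fail while $X\in\mathcal B$. By (b), the solution either escapes within the channel or leaves it transversally through $\|X_+\|=d$. This settles the attracting case.

For the general case we use Ważewski's retraction argument [13]. First let $R$ be Lipschitz in the state. Start at $t=0$ from $\vartheta=0$, $X_-=0$, $u=u_0$, with $X_+$ ranging over the closed ball. If every such solution left the channel, the exit value of $X_+$ would be a continuous retraction of the ball onto its boundary. No such retraction exists, so some solution escapes within the channel.

For a Borel $R$, mollify in $(\xi,\rho)$. This preserves $|R|\le k_\rho$, so each mollification has such a solution with the same $u_0$. By (a), the variables $\vartheta,X,t,\rho$ are uniformly Lipschitz functions of $\log u$, and $dt/d\log u\ge1/(Cu)$. A subsequence therefore converges locally uniformly, both in $\log u$ and in $t$ before the limiting escape time. By Fatou's lemma, the limiting $\dot\rho$ lies almost everywhere between the essential lower and upper limits of $R$. The limit is an escaping Filippov solution. ∎

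Channels can be built from periodic motions. Let $\gamma$ be a regular curve that is $\ell$-periodic modulo $2\pi\mathbb Z^N$. Let $U$ be an $\ell$-periodic matrix function with $[\gamma'\ \ U]$ invertible. Set

$$q=\gamma(s)+U(s)y,\qquad u=\dot s>0,\qquad p=\dot y/u,\qquad Y=(y,p).$$

Since $F$ is quadratic in the velocity, (4) becomes

$$Y'=G(s,Y)+O(\|r\|/u^2),\qquad(\log u)'=h(s,Y)+O(\|r\|/u^2). \tag{6}$$

Here primes denote $d/ds$, and $G,h$ are smooth and $\ell$-periodic in $s$. If the coordinate change is linear and $F$ does not depend on a component of $y$, we delete that component from $Y$.

A *cycle* is an $\ell$-periodic solution $Y_*$ of $Y'=G$. Its *growth* is $J=\int_0^\ell h(s,Y_*)\,ds$. It is *hyperbolic* if no Floquet multiplier has modulus one.

**Lemma 3.** *A hyperbolic cycle with $J\ne0$ yields a channel. The channel is attracting if $J>0$ and all multipliers have modulus below one.*

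*Proof.* Since $F$ is even in the velocity, reversing the cycle changes the sign of $J$ and inverts the multipliers. So assume $J>0$.

Floquet's theorem gives a real $2\ell$-periodic linear change from $Y-Y_*$ to $(X_-,X_+)$ with linearized equations $X_\pm'=A_\pm X_\pm$, where $\pm(A_\pm+A_\pm^T)>0$. Put $\tilde u=ue^{-\varphi(s)}$, where $\varphi$ is a periodic primitive of $h(s,Y_*)-J/\ell$. For $X\in\mathcal B$ and $\|r\|\le d^2\tilde u^2$,

$$X_\pm'=A_\pm X_\pm+O(d^2),\qquad(\log\tilde u)'=J/\ell+O(d).$$

For small $d$ this gives (a) and (b), with $\tilde u$ in place of $u$. The variable $\vartheta$ consists of $s$ and any deleted component of $y$. ∎

Multiplying $w$ in (3) by $\Sigma=1+\|\xi\|^2$ does not remove the obstruction: if $\rho_0=0$, Assumption 1 still holds. We therefore weight the rate as well. For a tolerance $V_0>0$, let

$$w=\frac{\rho\Sigma z}{\max(\|z\|,\epsilon)},\qquad\dot\rho=\begin{cases}k_\rho\sqrt\Sigma&\text{if }\dot V\ge-\frac12\xi^TP\xi\text{ and }V\ge V_0,\\0&\text{otherwise.}\end{cases} \tag{7}$$

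This combines the test on $\dot V$ from [2] with two known devices, a quadratic weight [8], [9] and a dead zone on $V$ [14].

**Proposition 4.** *Let $\dot q_d,\ddot q_d$ be continuous and bounded, let $\rho_0\ge0$, and let the Lagrangian model satisfy $\|I-M^{-1}\hat M\|\le\alpha<1$. Under (7), every solution is bounded on $[0,\infty)$ in $(\xi,\rho)$, and $\limsup_{t\to\infty}V\le V_0$.*

*Proof.* Since $z^TM^{-1}\hat Mz\ge(1-\alpha)\|z\|^2$, there is a constant $C_0$ with

$$\dot V\le-\xi^TP\xi+2\Sigma\|z\|\big(C_0-(1-\alpha)\rho\min(1,\|z\|/\epsilon)\big). \tag{8}$$

For $\rho\ge C_0/(1-\alpha)$, the last term is at most $\Sigma C_0^2\epsilon/(2(1-\alpha)\rho)$. On $V\ge V_0$ the ratio $\Sigma/\xi^TP\xi$ is bounded. Thus the update is off above some value of $\rho$, and $\rho$ is bounded.

Choose $\lambda>0$ with $\frac12\xi^TP\xi\ge\lambda V$. Where $V>V_0$, either $\dot V\le-\lambda V$ or $\dot\rho=k_\rho\sqrt\Sigma$. Using (8) in the second case, we obtain $\frac d{dt}\log V\le-\lambda+C_1\dot\rho$ in both cases.

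Let $\mathcal L=\max(0,\log(V/V_0))$. Then $\mathcal L-C_1\rho$ is nonincreasing, and it decreases at rate at least $\lambda$ while $\mathcal L>0$. Hence $\mathcal L$ is bounded, converges, and is positive only on a set of finite measure. Its limit is zero. ∎

## IV. Black-Box Lagrangian Models

Physics-informed estimators learn an inertia matrix and derive the Coriolis torque from it [3], [4]. The next result shows that this structure does not protect the closed loop, however accurate the model is.

**Proposition 5.** *For every arm (1), the explosive models contain a $C^1$-open and dense subset of the Lagrangian models.*

*Proof.* By Lemmas 2 and 3, it suffices to approximate a given $\hat M$ by a model with a hyperbolic cycle of nonzero growth. We close an orbit by a thin conformal perturbation, in the spirit of Rifford's closing lemma for Riemannian metrics [15].

Fix $\eta>0$ and a smooth cutoff $\chi$, supported in $(-1,1)$ and equal to one near zero. Curves are parametrized by $M$-arclength. The *defect* of a curve $\gamma$ is the component of $\gamma''-F(\gamma,\gamma')$ that is $M$-orthogonal to $\gamma'$. It vanishes exactly when $\gamma$ is a reparametrized solution of $\ddot q=F$.

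*Step 1: a closed curve with small defect.* Curves with zero defect define a smooth flow on the compact unit tangent bundle of the torus. Along any orbit there are two arbitrarily close states at parameters more than two units apart. Interpolating between the unit arcs that follow them gives a closed curve with defect below $\eta$. After a $C^2$-small perturbation, it is not a straight line, it is embedded if $N\ge3$, and it has only finitely many transversal double points if $N=2$.

*Step 2: nonzero growth.* Along $\ddot q=F$ we have $\frac d{dt}(\dot q^TM\dot q)=\dot q^T(\partial_{\dot q}\hat M)\dot q$. A closed curve with zero defect therefore has growth

$$J=\frac12\int_0^\ell\gamma'^T(\hat M\circ\gamma)'\gamma'\,ds=-\int_0^\ell\gamma''^T\hat M\gamma'\,ds. \tag{9}$$

Use (9) to define $J$ for any closed curve. Since $\gamma''\ne0$ at some simple point, $J$ is a nonzero linear functional of $\hat M$. An arbitrarily small change of $\hat M$ makes $J\neq0$ and keeps the defect below $\eta$.

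*Step 3: double points.* At each parameter $s_0$ of a double point, let $\gamma_0$ be the zero-defect curve with the same position and tangent. Replace $\gamma$ by

$$\gamma+\chi\big((s-s_0)/d\big)(\gamma_0-\gamma).$$

For small $d$, the $j$-th derivative of $\gamma_0-\gamma$ is $O(\eta d^{2-j})$ on this window, for $j=0,1,2$. Thus the defect remains $O(\eta)$ and now vanishes near $s_0$. The change tends to zero in $C^1$ with $d$. So it creates no new double points and, by the first expression in (9), preserves $J\ne0$. Reparametrize by arclength.

*Step 4: removing the defect.* The torus is orientable, so we can choose a periodic $U$ with $[\gamma'\ \ U]$ orthonormal for $M$. Write the defect as $U(s)b(s)$. Adding $\psi M$ to $\hat M$, for a scalar function $\psi$, adds to $F(q,v)$ the vector

$$\psi M^{-1}c_M+(\nabla\psi^Tv)v-\tfrac12(v^TMv)M^{-1}\nabla\psi. \tag{10}$$

In the coordinates $q=\gamma(s)+U(s)y$, take $\psi=-2\chi(\|y\|/d)\,b(s)^Ty$. Since $b$ vanishes near the double points, for small $d$ this extends by zero to a smooth function on the torus that vanishes on all of $\gamma$. For small $d$ it also satisfies $\|\psi\|_{C^1}=O(\eta)$, with a constant independent of $\gamma$.

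On the curve, $M^{-1}\nabla\psi=-2Ub$, so (10) equals $Ub$ at $v=\gamma'$. The defect is now zero, and $Y=0$ is a cycle. Its growth is unchanged, because $\hat M$ has not changed on $\gamma$.

*Step 5: hyperbolicity.* Apply (10) again, with

$$\psi=-\Lambda\zeta(s)\chi(\|y\|/d)\|y\|^2,$$

where $\zeta$ is smooth, periodic and zero near the double points. This preserves the cycle and $J$. Near the cycle, (10) equals $u^2(\Lambda\zeta Uy+O(\|Y\|^2))$. The variational equation becomes

$$y''=A_0(s)y+A_1(s)y'+\Lambda\zeta(s)y,$$

with $A_0,A_1$ independent of $\Lambda,\zeta$ and the new $d$.

Consider this equation first with $\zeta\equiv1$. A nonzero complex solution with $y(s+\ell)=\mu y(s)$ and $|\mu|=1$ would satisfy

$$\int_0^\ell(\|y'\|^2+\Lambda\|y\|^2)\,ds=-\operatorname{Re}\int_0^\ell y^*(A_0y+A_1y')\,ds.$$

This is impossible for $\Lambda>\|A_0\|_\infty+\|A_1\|_\infty^2/4$. Fix such a $\Lambda$. The monodromy depends continuously on $\zeta\in L^1$, so the cycle is hyperbolic for an admissible $\zeta$ close to one in $L^1$. Finally, choose $d$ so small that $\|\psi\|_{C^1}<\eta$.

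The total change of $\hat M$ is $O(\eta)$ in $C^1$, and positive definiteness is preserved for small $\eta$. ∎

## V. Results for Planar Arms

The perturbations of Section IV need not come from rigid bodies, so we now study errors in physical parameters. Let link $j$ have length $l_j>0$, mass $m_j>0$, central inertia $I_j>0$, and center of mass $o_j\in\mathbb C$ in the link frame.

We use the absolute angles $\theta_j=q_1+\dots+q_j$ and $\omega=\dot\theta$, which preserve the form of (4). The diagonal entries $a_j$ of $M$ are then constant, and

$$M_{ij}=l_i\operatorname{Re}\big(\mu_je^{\mathrm i(\theta_j-\theta_i)}\big)\quad(i<j),\qquad\mu_j=m_jo_j+l_j\sum_{k>j}m_k.$$

For a model of the same form, differentiation gives

$$c_E=S(\theta)\,\omega^{\circ2},\qquad S_{ij}=\partial E_{ij}/\partial\theta_j=-S_{ji}, \tag{11}$$

where $\omega^{\circ2}=(\omega_1^2,\dots,\omega_N^2)$. Angle brackets denote averages over angles.

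### A. First Case: the RR arm

Let $N=2$ and $o_2>0$. Write

$$m=M_{12}=b\cos q_2,\qquad\Delta=a_1a_2-m^2,\qquad E_{12}=\delta_1\cos q_2+\delta_2\sin q_2.$$

We have $\delta_2=0$ exactly when the model places the second center of mass on the link axis. This covers all errors in masses, lengths and inertias.

**Proposition 6.**

*(i) If $\delta_2=0$, then, whatever the size of the other errors, every solution under FBL, RFBL or ARFBL exists for all $t\ge0$.*

*(ii) For every $\sigma>0$ there is $\bar\delta>0$ such that each model with $\delta_2\ne0$ and $|\delta_1|+|\delta_2|<\bar\delta$ is robustly explosive. For such a model, under Assumption 1, every solution whose initial velocity satisfies*

$$-\operatorname{sgn}(\delta_2)\,\dot q_2\ge\sigma\|\dot q\|,\qquad|2\dot q_1+\dot q_2|\ge\sigma\|\dot q\| \tag{12}$$

*escapes, provided $\|\dot q(0)\|$ exceeds a threshold depending on $\sigma$, the model, the controller and $\|q(0)\|$.*

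As $\sigma\to0$, the directions (12) fill half of the circle.

*Proof.* Put $f=-\delta_1\sin q_2+\delta_2\cos q_2$. By (11),

$$F=\frac f\Delta\big(a_2\omega_2^2+m\omega_1^2,\ -m\omega_2^2-a_1\omega_1^2\big). \tag{13}$$

(i) We construct a first integral $\mathcal I$ of $\dot\omega=F$. If $\delta_1=0$, take $\mathcal I=\|\omega\|^2$. Otherwise put $x=\cos q_2$. Then $(\dot x,\dot\omega)=-\sin q_2\,Z(x,\omega)$, where the vector field $Z$ is given by

$$Zx=\omega_2-\omega_1,\qquad Z\omega=\delta_1M^{-1}(\omega_2^2,-\omega_1^2).$$

The field $\bar Z=Z/\|\omega\|$ descends to the cylinder with coordinates $(x,\omega/\|\omega\|)$. It is smooth near $\mathcal K=[-1,1]\times S^1$. Where $\bar Zx=0$,

$$\bar Z^2x=-\delta_1\frac{a_1+a_2+2bx}{2\Delta},$$

and the fraction is positive because $M>0$. So for large $k$, the function $\varphi=e^{-k\delta_1x}$ satisfies

$$\bar Z^2\varphi=k\varphi\,\big[k\delta_1^2(\bar Zx)^2-\delta_1\bar Z^2x\big]>0\quad\text{on }\mathcal K.$$

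Since $\varphi$ is bounded on $\mathcal K$, every orbit leaves $\mathcal K$ in both time directions.

It follows that $\bar Z\Theta=\lambda$ has a smooth solution on $\mathcal K$ for every smooth $\lambda$. We recall the argument, which is due to Duistermaat and Hörmander [16, Section 6.4]. Each point of $\mathcal K$ lies in a flow box whose two ends are outside $\mathcal K$. If $\lambda$ is supported near that point, integrate along the flow lines and cut off near the final end. A partition of unity gives the general case.

Apply this to the scale-invariant function $\lambda=-\bar Z\log\|\omega\|^2$. Then $\mathcal I=\|\omega\|^2e^\Theta$ satisfies $Z\mathcal I=0$. It is $C^1$, it is comparable to $\|\omega\|^2$, and $\|\nabla_\omega\mathcal I\|=O(\|\omega\|)$.

Along the closed loop, $\dot{\mathcal I}=\nabla_\omega\mathcal I\cdot r$. For the three schemes, $\|r\|=O(1+\|\theta\|+\|\omega\|)$ on bounded time intervals. Gronwall's inequality applied to $1+\mathcal I+\|\theta\|^2$ proves (i).

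(ii) The reflection $q\mapsto-q$ changes the sign of $\delta_2$, so assume $\delta_2<0$. Take $s=q_2$ and $y=q_1$. As $F$ does not depend on $y$, we have $Y=p=\dot q_1/\dot q_2$. From (13),

$$h=-\frac f\Delta\big[(a_2+m)(1+p)^2+(a_1+m)p^2\big],\qquad G=\frac f\Delta\big[a_2(1+p)^2+mp^2\big]-ph.$$

The relevant averages are $\langle f/\Delta\rangle=0$ and $\langle fm/\Delta\rangle=\beta\delta_2$, where

$$\beta=\Big\langle\frac{b\cos^2q_2}{\Delta}\Big\rangle=\frac1b\left(\sqrt{\frac{a_1a_2}{a_1a_2-b^2}}-1\right)>0.$$

For $r=0$, let $\Pi(p)$ be the map from $s=-\pi$ to $s=\pi$, and let $H(p)$ be the corresponding increment of $\log u$. On any fixed compact interval, both are smooth in $(p,\delta)$ for small $\delta=(\delta_1,\delta_2)$.

If $\delta_2=0$, then $G$ and $h$ are odd in $s$. Solutions are then even, so $\Pi(p)=p$ and $H=0$. We may therefore factor out $\delta_2$ and obtain

$$\Pi(p)-p=2\pi\beta\delta_2\big[p(1+p)(1+2p)+O(\|\delta\|)\big],$$

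$$H(p)=-2\pi\beta\delta_2\big[(1+p)^2+p^2+O(\|\delta\|)\big],$$

with remainders bounded in $C^1$.

For small $\delta$, the increasing map $\Pi$ has exactly three fixed points in $|p|\le2+1/\sigma$. The one near $-1/2$ is repelling. Those near $0$ and $-1$ attract all remaining points of the interval, and they are hyperbolic with $H>0$. Lemma 3 gives two attracting channels.

Condition (12) gives $u>0$, $|p|\le1/\sigma$ and $|2p+1|\ge\sigma$. The first partial turn changes $p$ by $O(\|\delta\|)$. By compactness, for $r=0$ all these motions are well inside one of the channels after a fixed number of turns.

During those turns, $q$, $u/u(0)$ and $u(0)/u$ are bounded, and the elapsed time is $O(1/u(0))$. By (5), $\|r\|/u^2$ is as small as we wish if $\kappa$ is small and $u(0)$ is then taken large. Gronwall's inequality in (6) shows that the closed-loop solution also enters a channel. Lemma 2 concludes the proof. ∎

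The escape statement in (ii) uses only (5), so it survives any bounded additional torque. This includes the learned correction and robust term of [6], for a squared exponential kernel and fixed data. With a nominal model as in (ii), blow-up of that scheme cannot be excluded for all initial conditions.

For the arm in Table I of [2], $\beta\approx0.676\ (\mathrm{kg\,m^2})^{-1}$. A lateral error of 1 mm gives $|\delta_2|=1.35\times10^{-3}\ \mathrm{kg\,m^2}$ and, to first order, a speed increase of 0.57% per turn. Balancing this against the derivative gain $k_d=20$ suggests a threshold of order $2\times10^4$ rad/s. This is only a heuristic estimate, but it indicates that for such accurate models the obstruction lies far outside normal operation.

### B. Second Case: three links

The immunity in Proposition 6(i) does not extend to three links.

**Proposition 7.** *For almost every planar three-link arm with $o_1,o_2,o_3>0$, there are arbitrarily small errors in $l_1,l_2,m_2$ alone that make the model robustly explosive.*

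*Proof.* For $i<j$ we have $M_{ij}=b_{ij}\cos(\theta_j-\theta_i)$, where

$$b_{13}=l_1m_3o_3,\qquad b_{23}=l_2m_3o_3,\qquad b_{12}=l_1(m_2o_2+m_3l_2).$$

For any $(\varepsilon_1,\varepsilon_2)$ and small $\delta$, errors of size $O(\delta)$ in $l_1,l_2,m_2$ can change $b_{i3}$ by $\delta\varepsilon_i$ and leave $b_{12}$ fixed.

Put $\phi=\theta_2-\theta_1$. Let $B(\phi)$ be the upper $2\times2$ block of $M$, and let $m=(M_{13},M_{23})$. At $\omega=(1,1,0)$, (11) gives

$$F=\delta\,\frac n\varsigma\,(-B^{-1}m,\ 1),\qquad n=\sum_{i=1}^2\varepsilon_i\sin(\theta_3-\theta_i),\qquad\varsigma=a_3-m^TB^{-1}m>0.$$

Its average over $\theta_3$ is $\delta(f(\phi),0)$, where $f=-B^{-1}\langle mn/\varsigma\rangle$. The last component vanishes by the shift $\theta_3\mapsto\theta_3+\pi$.

At $\phi=\pi/2$, the entries of $m$ form a basis of the first harmonics in $\theta_3$, and $n$ is an arbitrary first harmonic. The Gram matrix with weight $1/\varsigma$ is invertible. Hence a unique $\varepsilon$, analytic in the arm parameters, gives $f(\pi/2)=(1,1)$. Fix it and put $\mathcal D=(f_2-f_1)'(\pi/2)$.

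We claim that $\mathcal D\ne0$ for almost every arm. Note that $\langle mn\rangle=\frac12\sin\phi\,(-b_{13}\varepsilon_2,\ b_{23}\varepsilon_1)$. As $o_3\to0$, the weight $\varsigma$ tends to a constant in $C^1$, so

$$f(\phi)\to\sin\phi\;B(\phi)^{-1}B(\pi/2)(1,1)^T\ \text{ in }C^1,\qquad\mathcal D\to b_{12}\Big(\frac1{a_2}-\frac1{a_1}\Big).$$

Thus the analytic function $\mathcal D$ is not identically zero, which proves the claim.

Now take $s=\theta_1-\theta_3$ and $y=(\phi,\theta_3)$, and delete $\theta_3$ from $Y$. Then $Y=(\phi,p,p_3)$ and

$$h=F_1-F_3,\qquad G=(p,\ F_2-F_1-ph,\ F_3-p_3h),$$

with $F$ evaluated at $\omega=(1+p_3,\,1+p+p_3,\,p_3)$. The period map has the form

$$\Pi(Y)=Y+2\pi(p+\delta\Gamma_1,\ \delta\Gamma_2,\ \delta\Gamma_3),$$

with $\Gamma_i$ smooth in $(Y,\delta)$. At $\delta=0$ and $p=0$, averaging and (11) give

$$\Gamma_2=(1+p_3)^2(f_2-f_1)+O(p_3^2),\qquad\Gamma_3=-p_3f_1+O(p_3^2).$$

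The implicit function theorem, applied to $(p+\delta\Gamma_1,\Gamma_2,\Gamma_3)=0$, gives a fixed point $(\pi/2,0,0)+O(\delta)$. Its growth is $J=2\pi\delta+O(\delta^2)$. At this point,

$$\frac{D\Pi-I}{2\pi}=\begin{bmatrix}O(\delta)&1+O(\delta)&O(\delta)\\ \delta\mathcal D+O(\delta^2)&O(\delta)&O(\delta^2)\\O(\delta^2)&O(\delta)&-\delta+O(\delta^2)\end{bmatrix}.$$

The characteristic polynomial is

$$\lambda^3+O(\delta)\lambda^2-(\delta\mathcal D+O(\delta^2))\lambda-\delta^2\mathcal D+O(\delta^3).$$

For small $\delta$ with $\delta\mathcal D>0$, its roots are real and asymptotic to $-\delta$ and $\pm\sqrt{\delta\mathcal D}$. The cycle is hyperbolic, and Lemmas 2 and 3 apply. ∎

### C. Third Case: any number of links

For fixed lengths, $M$ is linear in the inertial parameters $m_j$, $m_jo_j$ and $I_j+m_j|o_j|^2$. Let $\mathcal E$ be the finite-dimensional space of inertia errors generated by changing these parameters.

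**Proposition 8.** *For almost every planar arm with $N\ge2$ links and almost every $E_0\in\mathcal E$, the model $M+\delta E_0$ is robustly explosive for all sufficiently small $\delta\ne0$.*

*Proof.* Write $F=\delta A(\theta)\omega^{\circ2}$, where $A=M^{-1}S$ and $S$ is computed from $E_0$. The shift $\theta_i\mapsto\theta_i+\pi$ conjugates both $M$ and $S$ by the reflection of the $i$-th coordinate. Hence $\langle A\rangle=\operatorname{diag}(\beta_1,\dots,\beta_N)$. Since $S$ is skew, $\sum_i\beta_i=0$. The averaged dynamics are thus the decoupled Riccati equations $\dot\omega_i=\delta\beta_i\omega_i^2$.

We first show that, for almost every arm, $E_0\mapsto\beta$ is onto the hyperplane $\sum_i\beta_i=0$. For $j\ge2$, a lateral change of $m_jo_j$ gives $(E_0)_{ij}=l_i\sin(\theta_j-\theta_i)$ for $i<j$. For this error, $\beta_i=0$ when $i>j$, and

$$\beta_j=\sum_{i<j}l_i\big\langle(M^{-1})_{ji}\cos(\theta_j-\theta_i)\big\rangle.$$

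Choose the inertias so that all $a_i$ equal a large $\Lambda$. Then

$$\beta_j=-\frac{\operatorname{Re}\mu_j}{2\Lambda^2}\sum_{i<j}l_i^2+O(\Lambda^{-3}).$$

By analyticity, $\beta_j\neq0$ for almost every arm. These $N-1$ errors form a triangular system, which proves surjectivity.

For almost every $E_0$, the vector $v=(1/\beta_1,\dots,1/\beta_N)$ is therefore defined. It ranges over the hypersurface $\sum_i1/v_i=0$, which is transversal to $\mathbf 1=(1,\dots,1)$. The differences $v_i-v_1$ are thus local coordinates on this hypersurface. Diophantine vectors have full measure, so for almost every $E_0$ there is $c>0$ with

$$|k\cdot v|\ge c\|k\|^{-N}\qquad\text{for all }k\in\mathbb Z^N\setminus\{0\}\text{ with }k\cdot\mathbf1=0.$$

These are the only nonzero indices in the Fourier series $A=\sum_kA_ke^{\mathrm ik\cdot\theta}$, because $A$ depends only on angle differences.

We now perform one standard averaging step. Assume $\delta>0$, replacing $E_0$ by $-E_0$ otherwise. Take $k_0$ large and $d=k_0^{-N-2}$. Since $A$ is smooth, $\sum_{\|k\|>k_0}\|A_k\|\le d^2$. Moreover, $k\cdot\omega\ne0$ for the nonzero indices with $\|k\|\le k_0$ whenever $\|\omega-v\|\le2d$. On the cone over this ball, define

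$$\tilde\omega=\omega-\delta\sum_{0<\|k\|\le k_0,\ k\cdot\mathbf 1=0}\frac{e^{\mathrm ik\cdot\theta}}{\mathrm i\,k\cdot\omega}A_k\omega^{\circ2}.$$

This change is real and homogeneous of degree one. For small $\delta$ it has a smooth inverse on the cone $\tilde\omega=u(v+X)$, with $X\perp v$ and $\|X\|\le d$.

Differentiating cancels the retained harmonics. If $\delta$ is small enough in terms of $k_0$, and $\|r\|\le\delta d^2u^2$, then

$$\dot{\tilde\omega}=\delta u^2\big(v+2X+O(d^2)\big),$$

with a constant independent of $k_0$. Consequently

$$\dot u=\delta u^2(1+O(d^2)),\qquad\dot X=\delta u\,(X+O(d^2)).$$

For large $k_0$ this is a channel with $\vartheta=\theta$ and $X_+=X$, and Lemma 2 applies. ∎

## VI. Conclusions

We showed that, for revolute arms without torque limits, the controllers of Assumption 1 admit escaping solutions for a $C^1$-open and dense set of Lagrangian models. The same holds for typical small inertial errors of almost every planar arm. The bounded-mismatch assumption therefore cannot simply be dropped from global results on these schemes. The RR benchmark with perturbed masses, lengths and inertias cannot reveal this, because its high-speed dynamics have a positive definite first integral. When the relative inertia error is below one, the law (7) restores global practical tracking.

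We obtained open sets of escaping initial conditions only for the RR arm. In Propositions 5, 7 and 8 the escaping set may have measure zero. Its size in general, and whether Proposition 5 holds in the $C^\infty$ topology, remain open.
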